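# The Cost of Many Populations in Smooth Strongly Convex Minimax Regret Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max-regret (MMR) learning fits one parameter to $K$ populations by minimizing the largest of their regrets. For smooth and strongly convex regrets with condition number $\kappa>1$, Mo, Tang, Xue, Liu and Zhu solve this problem at the linear rate $(\kappa-1)/(\kappa+1)$, collecting all $K$ values and gradients in each round. We determine how far this guarantee can be improved by deterministic methods, in the worst case over such regrets and over the dimension. For fixed $\kappa$, relative squared error $\varepsilon$ takes as many rounds as for a single population, plus $\Theta(\min\{\log K,\log(1/\varepsilon)\})$ further rounds, up to an additive constant. Over $T$ rounds, the single-population rate $(1-\kappa^{-1/2})^2$ is therefore attainable if and only if $\log K=o(T)$. When $\log K/T\to\infty$, the optimal rate is exactly $(\sqrt{2\kappa-1}-1)/(\sqrt{2\kappa-1}+1)$. The main upper bound combines triple momentum with entropic weights. The lower bound hides the two decisive populations in a tree of decoys.

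*Keywords:* Acceleration; Heterogeneous populations; Lower bounds; Minimax regret; Oracle complexity.

## 1 Introduction

When data come from several hospitals, regions or demographic groups, a model fitted to the pooled sample may serve some of them badly. Group distributionally robust optimization (GDRO) responds by minimizing the largest risk [8]. The min-max-regret (MMR) criterion first subtracts the best risk attainable in each group, so that a noisy group cannot dictate the fit [1, 3]. Either criterion replaces a smooth objective by a maximum of $K$ smooth objectives. If the samples are held at separate sites, every evaluation of the $K$ values and gradients is a round of communication.

Mo et al. [3] give a reason to make $K$ large. In their hierarchical model, the guarantee on an unseen population improves polynomially in the number of training populations. Their optimization guarantee [3, Proposition 1] does not depend on $K$: each round reduces the squared error by the factor $(\kappa-1)/(\kappa+1)$. This raises two questions. What is the best possible factor, and does it get worse as populations are added?

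The order of the number of rounds, $\sqrt\kappa\log(1/\varepsilon)$, is classical [6]. The sharp rate is known for one population, where it equals $(1-\kappa^{-1/2})^2$ [2, 9, 13]. This is also the optimal rate for pooled empirical risk minimization (ERM). For a maximum of functions, Nesterov's method has the rate $1-\kappa^{-1/2}$ [6, Section 2.3], so its guarantee requires twice as many rounds.

In this paper, we show that the answer depends on $K$. For deterministic methods in unrestricted dimension and fixed $\kappa$, MMR needs order $\log K$ more rounds than pooled ERM, until this overhead becomes a constant fraction of the total. Every fixed number of populations thus admits the rate of pooled ERM, while exponentially many populations do not. We also find the exact rate at which the cost saturates.

Section 2 gives the model, the main results and their relation to earlier work. Section 3 presents the algorithms, and Section 4 the hard instances. Complete proofs are in Supplementary Material A–D, after the references.

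## 2 The Round Complexity of MMR

### 2.1 Oracle Model

Let $R_1,\dots,R_K:\mathbb R^p\to\mathbb R$ be the empirical regrets of $K$ samples. The empirical MMR problem is to minimize
$$\mathcal R(\theta)=\max_{1\le k\le K}R_k(\theta).$$
We write $\theta^\star$ for the minimizer and $\mathcal R^\star$ for the minimum. For $\gamma$ in the simplex $\Delta^{K-1}$, a subscript $\gamma$ denotes a mixture, as in $R_\gamma=\sum_k\gamma_kR_k$.

**Assumption 1.** Each $R_k$ is $\mu$-strongly convex on $\mathbb R^p$, has an $L$-Lipschitz gradient, and has minimum zero. The condition number is $\kappa=L/\mu>1$.

This is the setting of [3, Section 2.4], with global curvature bounds. Any such functions are empirical regrets: let the $k$-th sample be the single observation $k$, with loss $\ell_\theta(k)=R_k(\theta)$. We rescale so that $L=1$, and put
$$s=\sqrt\mu,\qquad \tau=1-s,\qquad \nu=1-\mu .$$

In one **round**, a method chooses any point $x$ and receives $R_k(x)$ and $\nabla R_k(x)$ for all $k$. Methods are deterministic, know $\kappa$, and may compute freely between rounds. Given a starting point $\theta^{(0)}$, the minimax error after $T$ rounds is
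$$\mathcal E_T(K)=\sup_{p}\ \inf_{\text{methods}}\ \sup_{R_1,\dots,R_K}\frac{\|\widehat\theta-\theta^\star\|^2}{\|\theta^{(0)}-\theta^\star\|^2}.$$
Here $\widehat\theta$ is the output, and the inner supremum is over Assumption 1 with $\theta^\star\ne\theta^{(0)}$. Since populations can be duplicated, $\mathcal E_T(K)$ is nondecreasing in $K$.

Write $\widehat f(\theta;x)=f(x)+\langle\nabla f(x),\theta-x\rangle$ for the tangent of a function $f$. A round at $x$ provides the model $m_x(\theta)=\max_k\widehat R_k(\theta;x)+\frac\mu2\|\theta-x\|^2$, which satisfies
$$m_x(\theta)\le\mathcal R(\theta)\le m_x(\theta)+\tfrac\nu2\|\theta-x\|^2. \tag{1}$$
The **linearization step** of [3, Algorithm 1] moves to the minimizer $x^+$ of the right side. That function is $1$-strongly convex, so
$$\mathcal R(x^+)-\mathcal R^\star+\tfrac12\|x^+-\theta^\star\|^2\le\tfrac\nu2\|x-\theta^\star\|^2. \tag{2}$$
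Strong convexity of $\mathcal R$ then gives their contraction,
$$\|x^+-\theta^\star\|^2\le\rho_0\|x-\theta^\star\|^2,\qquad \rho_0=\frac{\kappa-1}{\kappa+1}. \tag{3}$$

### 2.2 Main Results

Two rates govern the problem:
$$\rho_1=\tau^2=(1-\kappa^{-1/2})^2,\qquad \rho_\infty=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1}.$$
The second is the root in $(0,1)$ of $\nu(1-\rho)^2=2\mu\rho$. Substituting $\tau^2$ and $\tau$ into this equation shows that $\rho_1<\rho_\infty<\tau$.

**Theorem 1 (Cost of $K$ Populations).** *Under Assumption 1, there are constants $c,C>0$, depending only on $\kappa$, such that for all $K,T\ge1$,*
$$c\,\min\{K,e^T\}^{c}\,\rho_1^T\ \le\ \mathcal E_T(K)\ \le\ C\,\min\{K,e^T\}^{C}\,\rho_1^T .$$
*Moreover, for fixed $\kappa$ and any sequence $K_T$:*

*(a) $\mathcal E_T(K_T)^{1/T}\to\rho_1$ if and only if $\log K_T=o(T)$;*

*(b) $\mathcal E_T(K_T)^{1/T}\to\rho_\infty$ if $\log K_T/T\to\infty$.*

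**Corollary 2 (Number of Rounds).** *For $0<\varepsilon<1$, let $N_\varepsilon(K)$ be the least $T$ with $\mathcal E_T(K)\le\varepsilon$, and let $m=\min\{\log K,\log(1/\varepsilon)\}$. With constants depending only on $\kappa$,*
$$c\,m-C\ \le\ N_\varepsilon(K)-\frac{\log(1/\varepsilon)}{\log(1/\rho_1)}\ \le\ C\,m+C .$$

The subtracted term is the number of rounds for pooled ERM, up to an additive constant. In regime (b), MMR needs $\log\rho_1/\log\rho_\infty$ times as many rounds as pooled ERM. This ratio tends to $2$ as $\kappa\downarrow1$ and to $\sqrt2$ as $\kappa\to\infty$.

The same conclusions hold for the excess regret $\mathcal R(\widehat\theta)-\mathcal R^\star$, the other criterion in [3, Proposition 1]. By strong convexity and (2), its minimax value relative to $\|\theta^{(0)}-\theta^\star\|^2$ lies between $\frac\mu2\mathcal E_T(K)$ and $\frac\nu2\mathcal E_{T-1}(K)$.

| Guarantee | Rate | Value at $\kappa=25$ |
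|---|---|---|
| Linearization [3] | $\rho_0$ | 0.923 |
| Nesterov's method [6] | $1-\kappa^{-1/2}$ | 0.80 |
| Optimal when $\log K/T\to\infty$ | $\rho_\infty$ | 0.75 |
| Optimal when $\log K=o(T)$ | $\rho_1$ | 0.64 |

### 2.3 Relationships with Existing Methods

**One smooth function.** The rate $\rho_1$ is attained by the triple momentum method [13] and its refinement [9]. Drori and Taylor [2] proved the matching lower bound. This is the case $K=1$ of Theorem 1, and we use a localized version of their function as the last stage of our construction.

**Composite problems.** Upadhyaya et al. [11] attain $\rho_1$ for the sum of a smooth function and a convex function whose proximal map is available. Our momentum recursion and the primal part of our Lyapunov function are theirs. Their theorem does not cover MMR, where the nonsmooth part is seen only through tangents, with errors of the same order as the squared error being reduced. Theorem 1 shows that this difference has an unavoidable cost.

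Ushiyama [12] obtained the rate $\rho_\infty$ for composite problems. Proposition 4 below transfers that Lyapunov argument to MMR. What is new in Theorem 1(b) is the matching lower bound.

**Maxima of smooth functions.** Linearizing inside the maximum is treated in [6]. Optimal orders of communication for risk-averse distributed problems are studied in [14]. Entropic weights go back to smoothing [5] and to the exponential method of multipliers [10]. We know of no earlier method for this class with the rate $\rho_1$ when $K\ge2$, and of no earlier result on how the optimal linear rate depends on $K$.

## 3 Algorithms

Neither algorithm uses $\min R_k=0$, so both also apply to GDRO under the same curvature bounds.

### 3.1 Triple Momentum with Entropic Weights

By (3), one round at $x$ yields the certificate $r(x)=\|x-x^+\|/(1-\sqrt{\rho_0})$, with
$$\|x-\theta^\star\|\le r(x)\le\frac{2}{1-\sqrt{\rho_0}}\|x-\theta^\star\|. \tag{4}$$
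The method runs in epochs and has a tolerance $\delta\in(0,1)$. Each epoch starts from a point $x_1$ and a temperature $\lambda_0$ such that $\|x_1-\theta^\star\|\le\delta^2\sqrt{\lambda_0}$. The first epoch uses $x_1=\theta^{(0)}$ and $\lambda_0=r(x_1)^2/\delta^4$.

**Algorithm A (one epoch).** Set $z_0=x_1$. Let $y_0$ minimize $\sum_k\exp\{\widehat R_k(\theta;x_1)/\lambda_0\}$ over $\|\theta-x_1\|\le2\delta\sqrt{\lambda_0}$. For $t=1,2,\dots$:

1. Query $x_t$, set $\lambda_t=\rho_1\lambda_{t-1}$, and solve for $\gamma_t\in\Delta^{K-1}$, $z_t$ and $y_t$ in
$$\gamma_{t,k}\propto\exp\{\widehat R_k(y_t;x_t)/\lambda_t\},\quad z_t=\tau z_{t-1}+sx_t-\frac{\nabla R_{\gamma_t}(x_t)}s,\quad y_t=\rho_1y_{t-1}+(1-\rho_1)z_t. \tag{5}$$
2. Compute $Q_t=\{r(x_t)+\|z_t-x_t\|\}/\sqrt{\lambda_t}$.
3. If $Q_t\le\delta$, **accept** $z_t$ and continue with
$$x_{t+1}=\frac{2sz_t+\tau\{x_t-\nabla R_{\gamma_t}(x_t)\}}{1+s}.$$
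4. Otherwise, **restart**. Take $j$ linearization steps from $x_t$, where $j$ is the least integer with $\rho_0^j\le\delta^7/Q_t^4$. Begin a new epoch at the resulting point, with temperature $\lambda'=\delta^3\lambda_t/Q_t^2$.

By (3) and (4), the new epoch meets its starting requirement. When the budget of rounds is used up, the output is the last accepted point, or $\theta^{(0)}$ if there is none.

System (5) has a unique solution. It is the optimality condition for maximizing over $\Delta^{K-1}$ the strictly concave function
$$\widehat R_\gamma\big(\rho_1y_{t-1}+(1-\rho_1)(\tau z_{t-1}+sx_t);x_t\big)-\frac{1-\rho_1}{2s}\|\nabla R_\gamma(x_t)\|^2-\lambda_t\sum_k\gamma_k\log\gamma_k .$$
This is a quadratic program of the type in [3, Algorithm 1], with an entropy term added.

**Theorem 3 (Upper Bound).** *Under Assumption 1, there are $\delta$ and $C$, depending only on $\kappa$, such that all but at most $C\log K$ rounds of Algorithm A produce an accepted point. After any number $T$ of rounds,*
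$$\|\widehat\theta-\theta^\star\|^2\le C K^{C}\rho_1^T\,\|\theta^{(0)}-\theta^\star\|^2 .$$

The rate $\rho_1$ is already optimal for one function, so the proof cannot afford to lose a constant factor per round. Two facts prevent such a loss. First, when the tangent errors differ across populations, their mixture satisfies the basic smoothness inequality with slack, and this slack pays for the errors. Second, every restart lowers a log-partition function that is confined to $[0,\log K]$.

### 3.2 Arbitrarily Many Populations

Let $u=1-\rho_\infty$. After one linearization step, set $y=z=(\theta^{(0)})^+$. In each later round, update $(y,z)$ to $(y',z')$ by
$$x=\rho_\infty y+uz,\qquad z'=\operatorname*{argmin}_\theta\Big\{m_x(\theta)+\frac{\nu u}2\|\theta-z\|^2\Big\},\qquad y'=\rho_\infty y+uz'. \tag{6}$$

**Proposition 4.** *Under Assumption 1, for every $K$, the point $z$ after $T\ge1$ rounds satisfies*
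$$\|z-\theta^\star\|^2\le\frac{\kappa-1}2\rho_\infty^{T-1}\|\theta^{(0)}-\theta^\star\|^2 .$$

## 4 Lower Bound

**Theorem 5 (Lower Bound).** *Fix $\kappa>1$ and $\rho\in(\rho_1,\rho_\infty)$. There are an integer $M\ge3$ and a constant $c>0$, depending only on $\kappa$ and $\rho$, such that*
$$\mathcal E_T(K)\ge c\,\rho^{\,n}\rho_1^{\,T-n}\qquad\text{for all integers }0\le n\le T\text{ and }K\ge M^n .$$
*The hard instances have dimension at most $MT+3$.*

Each factor $M$ in the number of populations thus slows one more round from $\rho_1$ to $\rho$. The instances resemble the enclosing-ball problem of [3, Section 3.2]. Every regret is a multiple of the squared distance to a local coefficient, plus nonnegative bumps of compact support. The first round reveals all the local coefficients, but the bumps decide which populations determine the solution. We describe the case $n\ge1$, with $\theta^{(0)}=0$.

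**Parameters.** Since $\rho<\rho_\infty$, we can choose $\mu',\nu',\eta>0$ with
$$\nu'(1-\rho)^2=2\mu'\rho,\qquad \mu'-\eta\ge\mu,\qquad \mu'+\nu'+2\eta\le1 .$$
Put $b=(1+\rho)/(1-\rho)$ and $\xi_i=\rho^{i/2}$.

For some small $\delta_0\in(0,1/2)$, take a smooth function $g''$ with values in $[0,\nu'+\eta]$ that is supported in $[\delta_0,1-\rho-\delta_0]$, is symmetric about $(1-\rho)/2$, and has integral $\nu'(1-\rho)$. Integrating twice gives a convex $g$ that vanishes on $(-\infty,\delta_0]$ and is affine on $[1-\rho,\infty)$, with
$$0\le g'\le1,\qquad g'(1)=\mu'(b-1),\qquad g(1)=\mu'\rho b. \tag{7}$$
Let $\chi$ be a fixed smooth function of the Euclidean norm, with values in $[0,1]$, that equals one on the unit ball and zero outside the ball of radius two.

**The hidden word.** Take orthonormal vectors $e_0$ and $e_{i,j}$ for $i\le n$ and $j\le M$, and a further orthogonal subspace $W$ of dimension $2(T-n+1)$. A word $\omega\in\{1,\dots,M\}^n$ defines the path
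$$\theta_0=0,\qquad\theta_i=\theta_{i-1}+\xi_ie_{i,\omega_i}.$$
For a large constant $B$, define the bumps
$$\Gamma_i(\theta)=\xi_i^2\,g\Big(\frac{\langle\theta,e_{i,\omega_i}\rangle}{\xi_i}\Big)\,\chi\Big(\frac{\theta-\theta_{i-1}}{B\xi_i}\Big),\qquad1\le i<n .$$
A last bump $\Gamma_n\ge0$ is supported within distance $\rho\xi_n/4$ of $\theta_n$. It contains a hard single-population problem in the directions of $W$, and is defined in Supplementary Material C.

**The populations.** For each word $\mathbf j=(j_1,\dots,j_n)$ with $j_1=\omega_1$, and each sign, let
$$\beta_{\mathbf j,\pm}=b\sum_{i<n}\xi_ie_{i,j_i}+\xi_ne_{n,j_n}\pm3Be_0,$$
$$R_{\mathbf j,\pm}(\theta)=\frac{\mu'}2\|\theta-\beta_{\mathbf j,\pm}\|^2+\sum_{i<n}\mathbf 1\{j_1=\omega_1,\dots,j_{i+1}=\omega_{i+1}\}\,\Gamma_i(\theta)+\mathbf 1\{\mathbf j=\omega\}\,\Gamma_n(\theta). \tag{8}$$
There are $2M^{n-1}$ populations, indexed by $(j_2,\dots,j_n,\pm)$.

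The bump $\Gamma_i$ is located by the first $i$ letters of $\omega$, and the populations that carry it reveal letter $i+1$. In the worst case a method therefore learns one letter per round. A decoy $\mathbf j\ne\omega$ has a coefficient farther from $\theta_n$, but it carries fewer bumps. The identity $g(1)=\mu'\rho b$ balances these two effects, and this balance is the source of the rate $\rho_\infty$.

## 5 Summary

For smooth strongly convex regrets with a fixed condition number, the worst-case cost of $K$ populations is an additive $\Theta(\min\{\log K,\log(1/\varepsilon)\})$ rounds, up to an additive constant. The factor $(\kappa-1)/(\kappa+1)$ in [3] can be improved to $\rho_1$ at the price of a prefactor polynomial in $K$, and a polynomial prefactor is necessary. With a prefactor free of $K$, it can be improved to $\rho_\infty$ and no further.

Several questions remain. Our upper and lower coefficients of $\log K$ depend on $\kappa$ and do not match. The lower bound concerns deterministic methods, in a dimension that grows linearly with $T$. Its regrets are not quadratic, so faster rates may be possible for linear regression.

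# Supplementary Material

## A Proof of Theorem 3

Algorithm A commutes with translations, so we take $\theta^\star=0$. Write
$$R_k(\theta)=\mathcal R^\star+a_k(\theta)+\tfrac\mu2\|\theta\|^2+h_k(\theta),\qquad a_k(\theta)=\widehat R_k(\theta;0)-\mathcal R^\star .$$
Each $a_k$ is affine with $a_k(0)\le0$. By optimality of $0$, some mixture $a_{\gamma^\star}$ vanishes identically. Each $h_k$ is convex with a $\nu$-Lipschitz gradient, and has its minimum $0$ at $0$. We write $a(\theta)$ and $\widehat h(y;x)$ for the vectors with entries $a_k(\theta)$ and $\widehat h_k(y;x)$.

Until Section A.3, the constants $c,C>0$ depend on $\kappa$ but not on $\delta$. We take $\delta$ sufficiently small in terms of them.

### A.1 Tangent Errors and Slack

Define the slack
$$S(\gamma,x)=\langle\nabla h_\gamma(x),x\rangle-\frac{\|\nabla h_\gamma(x)\|^2}{2\nu}-h_\gamma(x).$$
The standard inequality for smooth convex functions [6, Theorem 2.1.5] gives $S\ge0$. Since $h_\gamma\ge0$, we also have $S\le\|x\|^2/2$.

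**Lemma A.1.** *Let $\gamma,\gamma'\in\Delta^{K-1}$ and $d^2=\sum_k(\sqrt{\gamma'_k}-\sqrt{\gamma_k})^2$. For all $x$ and $y$,*
$$|\langle\gamma'-\gamma,\widehat h(y;x)\rangle|\le(\|x\|+\|y\|)\big\{4d\sqrt{S(\gamma,x)}+3d^2\|x\|\big\}.$$

*Proof.* Let $u^k=\nabla h_k(x)$ and $u=\nabla h_\gamma(x)$, whose norms are at most $\nu\|x\|$. Let $S^k$ be the slack of $h_k$ alone, and let $A=\|x\|+\|y\|$. Then
$$S(\gamma,x)=\sum_k\gamma_k\Big\{S^k+\frac{\|u^k-u\|^2}{2\nu}\Big\}.$$
Up to a term independent of $k$, the tangent $\widehat h_k(y;x)$ equals
$$f_k=-S^k+\Big\langle u^k-u,\ y-\frac{u^k+u}{2\nu}\Big\rangle .$$
Hence $|f_k|\le S^k+A\|u^k-u\|$. This gives $\max_k|f_k|\le3A\|x\|$ and $\sum_k\gamma_kf_k^2\le4A^2S(\gamma,x)$. To finish, write
$$\gamma_k'-\gamma_k=(\sqrt{\gamma'_k}-\sqrt{\gamma_k})^2+2\sqrt{\gamma_k}\,(\sqrt{\gamma'_k}-\sqrt{\gamma_k})$$
and apply the Cauchy–Schwarz inequality to the second part. ∎

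### A.2 Each Restart Lowers a Potential

Define
$$\Psi(\theta,\lambda)=\log\sum_ke^{a_k(\theta)/\lambda},\qquad\Psi^\star(\lambda)=\min_{\|\theta\|\le\delta\sqrt\lambda}\Psi(\theta,\lambda).$$
Since $\max_ka_k\ge a_{\gamma^\star}=0$ and $a_k(0)\le0$, we have $0\le\Psi^\star\le\log K$.

**Lemma A.2.** *If an epoch restarts at step $n$, with $Q=Q_n>\delta$, then $\Psi^\star(\lambda')\le\Psi^\star(\lambda_0)-cQ^2$.*

*Proof.* **Step 1: sizes of the iterates.** Put $u_t=\nabla h_{\gamma_t}(x_t)$ and $w_t=\nabla a_{\gamma_t}$. The updates become
$$sz_t+w_t=s\tau z_{t-1}-u_t,\qquad \nu x_{t+1}=2s\tau z_t+\rho_1(\nu x_t-u_t-w_t). \tag{9}$$
Let $X_t,Y_t,Z_t$ be the norms of $x_t,y_t,z_t$ divided by $\sqrt{\lambda_t}$. Eliminating $u_t+w_t$ from (9), and using (5), we get
$$X_{t+1}\le\tau X_t+C(Z_t+Z_{t-1}),\qquad Y_t\le\tau Y_{t-1}+Z_t .$$
Also $Z_0\le\delta^2$, $X_1=Z_0/\tau$ and $Y_0\le3\delta$, while $Z_t\le Q_t$ for $t\ge1$ by (4). Therefore
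$$X_t\le C\delta\quad(t\le n),\qquad Y_t\le C\delta\quad(t<n),\qquad Y_n\le CQ. \tag{10}$$
Moreover, (4) gives $Q\le C(X_n+Z_n)\le C\max_{0\le t\le n}Z_t$. Since $Z_0\le\delta Q$, there is an index $1\le m\le n$ with $Z_m\ge cQ$.

**Step 2: the primal inequality.** Define $\tilde x_t=x_t-u_t/\nu$, $S_t=S(\gamma_t,x_t)$, and
$$H_t=h_{\gamma_t}(x_t)-\frac{\|u_t\|^2}{2\nu}\ge0,\qquad\alpha_t=a_{\gamma_t}(z_t),\qquad b_t=-a_{\gamma_t}(0)\ge0,$$
$$V_t=\nu H_t+s^2\|z_t\|^2+s^2b_t+\tfrac12\|w_t\|^2 .$$
By definition,
$$H_t=\langle u_t,\tilde x_t\rangle-S_t. \tag{11}$$

For $t\ge2$, let $y_t'=\tilde x_{t-1}+u_t/\nu$. Convexity and smoothness of $h_{\gamma_t}$ give
$$\widehat h_{\gamma_t}(y_t';x_t)\le\widehat h_{\gamma_t}(y_t';x_{t-1})+\tfrac\nu2\|y_t'-x_{t-1}\|^2.$$
This rearranges to
$$H_t-H_{t-1}\le\langle u_t,\tilde x_t-\tilde x_{t-1}\rangle+E_t,\qquad E_t=\langle\gamma_t-\gamma_{t-1},\widehat h(y'_t;x_{t-1})\rangle. \tag{12}$$

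Combine (11) and (12) with weights $\nu(1-\rho_1)$ and $\nu\rho_1$. By (9),
$$\nu(\tilde x_t-\rho_1\tilde x_{t-1})=2s\tau z_{t-1}-\rho_1w_{t-1}-u_t .$$
Adding the identity $\|sz_t+w_t\|^2=\|s\tau z_{t-1}-u_t\|^2$ therefore gives
$$\nu H_t+\nu(1-\rho_1)S_t+\|sz_t+w_t\|^2\le\rho_1\big\{\nu H_{t-1}+s^2\|z_{t-1}\|^2-\langle u_t,w_{t-1}\rangle+\nu E_t\big\}.$$

Let $D_t=\langle\gamma_t-\gamma_{t-1},a(z_t)\rangle$. We have $\langle w_t,z_t\rangle=\alpha_t+b_t$, and (9) gives
$$-\langle u_t,w_{t-1}\rangle=s(\alpha_t-\alpha_{t-1}-D_t)+s^2(\alpha_{t-1}+b_{t-1})+\langle w_t,w_{t-1}\rangle .$$
Using $2\langle w_t,w_{t-1}\rangle\le\|w_t\|^2+\|w_{t-1}\|^2$ and $2sb_t\ge s^2b_t$, we obtain
$$V_t+\nu(1-\rho_1)S_t+s(2-\rho_1)\alpha_t\le\rho_1\{V_{t-1}-s\tau\alpha_{t-1}+\nu E_t-sD_t\}. \tag{13}$$
For $t=1$, the identity $sz_1+w_1=s\tau x_1-u_1$ gives
$$V_1+\nu(1-\rho_1)S_1+2s\alpha_1\le C\|x_1\|^2\le C\delta^4\lambda_1. \tag{14}$$

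**Step 3: the weights.** Let $J(\gamma,\gamma')=\mathrm{KL}(\gamma\|\gamma')+\mathrm{KL}(\gamma'\|\gamma)$, and recall that $d^2\le\min\{J,2\}$. Put $\sigma_t=S_t/\lambda_t$ for $t<n$, and $\sigma_n=Q^2$. For every $\gamma$,
$$|\langle\gamma-\gamma_t,\widehat h(y;x_t)\rangle|\le C\delta\lambda_t\{J(\gamma,\gamma_t)+\sigma_t\} \tag{15}$$
holds when $y=y_t$ and $t\le n$, and also when $y=y'_{t+1}$ and $t<n$.

For $t<n$, this follows from Lemma A.1, (10) and $\|y'_{t+1}\|\le2\|x_t\|+\|x_{t+1}\|$. For $t=n$, use $S_n\le\|x_n\|^2$ and $d^2\le2$. The lemma then bounds the left side by $C\delta\lambda_nQd$, which implies (15).

Let $\Psi_t=\Psi(y_t,\lambda_t)$. Define $\pi_{t,k}=\exp\{a_k(y_t)/\lambda_t-\Psi_t\}$, the weights that would be used if the tangents had no error. By (5) and the affinity of $a$,
$$\gamma_{t,k}\propto\pi_{t,k}\,e^{\widehat h_k(y_t;x_t)/\lambda_t},\qquad\frac{(1-\rho_1)a_k(z_t)}{\lambda_t}=\log\frac{\pi_{t,k}}{\pi_{t-1,k}}+\Psi_t-\Psi_{t-1}. \tag{16}$$
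The first relation gives $J(\gamma_t,\pi_t)=\langle\gamma_t-\pi_t,\widehat h(y_t;x_t)\rangle/\lambda_t$. For small $\delta$, (15) then yields $J(\gamma_t,\pi_t)\le C\delta\sigma_t$. Averaging the second relation under $\gamma_t$,
$$\frac{(1-\rho_1)\alpha_t}{\lambda_t}=\Psi_t-\Psi_{t-1}+\mathrm{KL}(\gamma_t\|\pi_{t-1})-\mathrm{KL}(\gamma_t\|\pi_t)\ge\Psi_t-\Psi_{t-1}-C\delta\sigma_t. \tag{17}$$
For $t\ge2$, (16) also gives
$$\frac{(1-\rho_1)D_t}{\lambda_t}=J(\gamma_t,\gamma_{t-1})-\Big\langle\gamma_t-\gamma_{t-1},\ \frac{\widehat h(y_t;x_t)}{\lambda_t}-\frac{\widehat h(y_{t-1};x_{t-1})}{\lambda_{t-1}}\Big\rangle .$$
Apply (15) to these two tangent terms and to $E_t$. For small $\delta$,
$$\frac{\nu E_t-sD_t}{\lambda_{t-1}}\le(C\delta-c)J(\gamma_t,\gamma_{t-1})+C\delta(\sigma_t+\sigma_{t-1})\le C\delta(\sigma_t+\sigma_{t-1}). \tag{18}$$

**Step 4: summation.** Divide (13) by $\lambda_t=\rho_1\lambda_{t-1}$, sum over $2\le t\le m$, and add (14) divided by $\lambda_1$. By (18),
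$$\frac{V_m}{\lambda_m}+\sum_{t\le m}q_t\frac{\alpha_t}{\lambda_t}\le C\delta^4+\sum_{t\le m}\Big\{C\delta\sigma_t-\nu(1-\rho_1)\frac{S_t}{\lambda_t}\Big\},$$
where $q_t=2s-s\rho_1\mathbf 1\{t>1\}+s\tau\mathbf 1\{t<m\}$.

These coefficients satisfy $3\ge q_1\ge\dots\ge q_m>0$. Put $\Delta=\Psi_0-\min_{0\le t\le n}\Psi_t\ge0$. Summation by parts gives $\sum_tq_t(\Psi_t-\Psi_{t-1})\ge-3\Delta$.

Now insert (17). For $t<n$, the slack absorbs all the terms $C\delta\sigma_t$. The only term that can remain is $C\delta\sigma_n=C\delta Q^2$. Since $\delta<Q$,
$$cQ^2\le s^2Z_m^2\le V_m/\lambda_m\le C\Delta+C\delta Q^2 .$$
Hence $\Delta\ge cQ^2$ for small $\delta$.

**Step 5: the two ends of the epoch.** The ball over which $y_0$ is chosen contains $\{\|\theta\|\le\delta\sqrt{\lambda_0}\}$. On the larger ball,
$$|\widehat R_k(\theta;x_1)-\mathcal R^\star-a_k(\theta)|\le\tfrac12\|x_1\|^2+\|x_1\|\,\|\theta-x_1\|\le3\delta^3\lambda_0 .$$
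It follows that $\Psi_0\le\Psi^\star(\lambda_0)+6\delta^3$.

For $0\le t\le n$, let $\theta=(\lambda'/\lambda_t)y_t$. By (10) and $\lambda'=\delta^3\lambda_n/Q^2$, we have $\|\theta\|\le C\delta^{3/2}\sqrt{\lambda'}\le\delta\sqrt{\lambda'}$. Since $a_k(0)\le0$ and $\lambda'\le\lambda_t$, we also have $a_k(\theta)/\lambda'\le a_k(y_t)/\lambda_t$. Thus $\Psi^\star(\lambda')\le\Psi_t$ for every such $t$, and
$$\Psi^\star(\lambda')\le\Psi_0-\Delta\le\Psi^\star(\lambda_0)+6\delta^3-cQ^2 .$$
The bound $\delta^3\le\delta Q^2$ completes the proof. ∎

### A.3 Counting Rounds

Fix $\delta$ as in Lemma A.2, and let constants now depend on it. Since $0\le\Psi^\star\le\log K$, the values $Q$ at all restarts satisfy $\sum Q^2\le C\log K$. A restart uses at most $2+C\log(Q^4/\delta^7)\le CQ^2$ rounds, counting the rejected step, because $Q>\delta$. So at most $C\log K$ rounds produce no accepted point.

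Each accepted step multiplies the temperature by $\rho_1$, and restarts only lower it. The $j$-th accepted point therefore satisfies
$$\|z-\theta^\star\|^2\le\delta^{-2}\rho_1^j\,r(\theta^{(0)})^2 .$$
The same bound holds for $\theta^{(0)}$ with $j=0$. After $T$ rounds we have $j\ge T-C\log K$, and (4) gives the theorem. ∎

## B Proof of Proposition 4

Take $\theta^\star=0$. Let $F=\mathcal R-\mathcal R^\star-\frac\mu2\|\cdot\|^2$, which is nonnegative. Let $\tilde m=m_x-\mathcal R^\star-\frac\mu2\|\cdot\|^2$, which is convex. Since $y'-x=u(z'-z)$, (1) gives
$$F(y')\le\rho_\infty F(y)+u\Big\{\tilde m(z')+\frac{\nu u}2\|z'-z\|^2\Big\}.$$
The objective in (6) is $(\mu+\nu u)$-strongly convex, and $m_x(0)\le\mathcal R^\star$. The expression in braces is therefore at most $\frac{\nu u}2\|z\|^2-\frac{\nu u+2\mu}2\|z'\|^2$. Using $\nu u^2=2\mu\rho_\infty$, we obtain
$$F(y')+\mu\|z'\|^2\le\rho_\infty\{F(y)+\mu\|z\|^2\}.$$
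After the first round, (2) gives $F(y)+\mu\|z\|^2\le\frac\nu2\|\theta^{(0)}\|^2$. The result follows since $\nu/\mu=\kappa-1$. ∎

## C Proof of Theorem 5

### C.1 A Localized Single-Population Instance

The next lemma adapts the function of Drori and Taylor [2]. The added feature is property (a).

**Lemma C.1.** *Let $\mu<\mu'<1$. There is a radius $A$, depending only on $\mu$ and $\mu'$, with the following property. For any $N$ and orthonormal $v_1,\dots,v_N$, there is a $\mu$-strongly convex function $f_v$ with a $1$-Lipschitz gradient such that:*

*(a) $f_v(x)\ge\frac{\mu'}2\|x\|^2$, with equality when $\|x\|\ge A$;*

*(b) its minimizer is $x^\circ=\sum_{i\le N}\tau^iv_i$, with $\|x^\circ\|\le A$, and its minimum does not depend on the choice of the $v_i$;*

*(c) if $x\perp v_t,\dots,v_N$, then $f_v(x)$ and $\nabla f_v(x)$ are determined by $x$, $N$ and $v_1,\dots,v_t$.*

*Proof.* Write $y_i=\langle y,v_i\rangle$. Put $s_t=s$ for $t<N$, and $s_N=\mu$. Define
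$$\phi_0(y)=\frac a2\|y\|^2,\qquad\phi_t(y)=d_t-\mu\sum_{i<t}\tau^iy_i-s_t\tau^ty_t\quad(1\le t\le N).$$
Here $a>0$ solves $a\nu/(a+\nu)=\mu'-\mu$, and $d_t-d_{t+1}=s^2\tau^{2t+1}/\nu$. We take $d_N$ to be a constant, independent of $N$, large enough that $\phi_N\ge\phi_0$ at $x^\circ/\nu$. Let
$$f_v(x)=\frac\mu2\|x\|^2+\min_y\Big\{\max_{0\le t\le N}\phi_t(y)+\frac\nu2\|y-x\|^2\Big\}.$$
The second term is a Moreau envelope [7]. It is convex and has the $\nu$-Lipschitz gradient $\nu(x-y)$, where $y$ is the inner minimizer. For $1\le t<N$,
$$\phi_{t+1}(y)-\phi_t(y)=\tau^{t+1}\{s(y_t-s\tau^t/\nu)-s_{t+1}y_{t+1}\}. \tag{19}$$

(a) With $\phi_0$ alone, the inner minimizer would be $\nu x/(a+\nu)$ and the function would be $\frac{\mu'}2\|x\|^2$. The other pieces have intercepts and gradients bounded uniformly in $N$. So $\phi_0$ is the largest piece at that point once $\|x\|$ exceeds a constant.

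(b) At $y=x^\circ/\nu$, the difference (19) equals $\tau^{2t+2}(s-s_{t+1})/\nu\ge0$, so $\phi_N$ is a largest piece. Also $\nu(x^\circ-y)=-\mu x^\circ=\nabla\phi_N$. Thus $y$ is the inner minimizer at $x^\circ$, and $\nabla f_v(x^\circ)=0$. The norm of $x^\circ$ is bounded uniformly in $N$, and the minimum is invariant under rotations.

(c) The case $t=N$ is trivial. For $t<N$, let $y$ be the inner minimizer when only $\phi_0,\dots,\phi_t$ are used. For some weights $(q_0,\dots,q_t)$ in the simplex,
$$(\nu+q_0a)\,y=\nu x-\sum_{1\le i\le t}q_i\nabla\phi_i .$$
Hence $y_t\le s\tau^t/\nu$, and $y_i=0$ for $i>t$. By (19), no omitted piece exceeds $\phi_t$ at $y$. So $y$ also solves the full inner problem, with the same value. ∎

Property (c) supports the usual resisting oracle [4]. Suppose a deterministic method queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. After seeing $x_t$, choose $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $x_1,\dots,x_t$. This is possible inside any fixed subspace of dimension $2N$. The answer to $x_t$ is then determined and agrees with the final $f_v$. Since $x_N\perp v_N$,
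$$\|x_N-x^\circ\|^2\ge\rho_1^N. \tag{20}$$
Taking $N=T+1$ and $R_1=f_v-\min f_v$ proves the case $n=0$.

For $n\ge1$, take $N=T-n+1$, vectors $v_i\in W$, and $\zeta=\rho\xi_n/(4A)$. The last bump in (8) is
$$\Gamma_n(\theta)=\zeta^2f_v\Big(\frac{\theta-\theta_n}\zeta\Big)-\frac{\mu'}2\|\theta-\theta_n\|^2 .$$
By (a), it is nonnegative and vanishes when $\|\theta-\theta_n\|\ge\rho\xi_n/4$.

### C.2 The Regrets Satisfy Assumption 1

Take $B\ge2/\sqrt{1-\rho}$, so that
$$\|\theta_m-\theta_{i-1}\|\le B\xi_i/2\qquad(i\le m\le n). \tag{21}$$

First omit $\Gamma_n$. For $i<n$, the Hessian of $\Gamma_i$ equals $\chi\,g''\,e_{i,\omega_i}e_{i,\omega_i}^\top$ plus terms involving derivatives of $\chi$. The leading terms act in orthogonal directions, so their sum lies between $0$ and $(\nu'+\eta)I$.

On the support of $\Gamma_i$ we have $g\le2B$ and $g'\le1$. The remaining terms therefore have norm at most $C_\chi/B$, for an absolute constant $C_\chi$. They vanish unless $B\xi_i\le\|\theta-\theta_{i-1}\|\le2B\xi_i$. By (21), this condition forces
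$$B\xi_i/2\le\|\theta-\theta_n\|\le5B\xi_i/2,$$
which holds for at most $1+2\log5/\log(1/\rho)$ indices $i$.

We can thus fix $B$, independently of $n$ and $M$, so that the remaining terms have total norm at most $\eta$. All Hessians then lie between $(\mu'-\eta)I\succeq\mu I$ and $(\mu'+\nu'+2\eta)I\preceq I$.

Now let $\mathcal B$ be the open ball of radius $\rho\xi_n/2$ about $\theta_n$. On $\mathcal B$, every cutoff equals one and every argument of $g$ exceeds $1-\rho$. So $\Gamma_1,\dots,\Gamma_{n-1}$ are affine there. Restoring $\Gamma_n$ and using $g'(1)=\mu'(b-1)$, we find
$$R_{\omega,\pm}(\theta)=\text{const}\mp3B\mu'\langle\theta,e_0\rangle+\zeta^2f_v\Big(\frac{\theta-\theta_n}\zeta\Big)\qquad(\theta\in\mathcal B), \tag{22}$$
with the same constant for both signs.

The curvature bounds amount to convexity of $R_k-\frac\mu2\|\cdot\|^2$ and of $\frac12\|\cdot\|^2-R_k$, and convexity is a local property. The bounds hold on $\mathcal B$ and off the support of $\Gamma_n$, so they hold everywhere.

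Finally, all bumps are nonnegative. They vanish at every $\beta_{\mathbf j,\pm}$, because its coordinate along $e_0$ is $\pm3B$. Each regret therefore has minimum zero.

### C.3 The MMR Solution

We claim that $\theta^\star=\theta_n+\zeta x^\circ$. This point lies in $\mathcal B$. By (22), the two regrets $R_{\omega,\pm}$ agree there, and their average has zero gradient there. It remains to show that no decoy is larger at this point.

Suppose $\mathbf j$ first differs from $\omega$ at position $m+1$, where $1\le m<n$. All local coefficients have the same norm and are orthogonal to $W$. Since $b\ge1$, the quadratic part of $R_{\mathbf j,\pm}$ exceeds that of $R_{\omega,\pm}$ by at most $\mu'b\sum_{i=m+1}^n\xi_i^2$.

The decoy lacks the bumps $\Gamma_m,\dots,\Gamma_n$. By (7), their total at this point is at least
$$\sum_{i=m}^{n-1}\xi_i^2\,g(1)=\mu'b\sum_{i=m+1}^n\xi_i^2 .$$
This proves the claim. In particular, $\|\theta^\star\|^2\le1/(1-\rho)$.

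### C.4 The Adversary

Say that $x$ **probes** letter $j$ at level $i$ if
$$\|x-\theta_{i-1}\|<2B\xi_i\quad\text{and}\quad\langle x,e_{i,j}\rangle>\delta_0\xi_i .$$
Since $\theta_{i-1}\perp e_{i,j}$, a point probes at most $4B^2/\delta_0^2$ letters at each level.

If $x$ does not probe $\omega_i$ at level $i$, then
$$\|x-\theta_m\|\ge\xi_i/2\quad(i\le m\le n),\qquad\Gamma_i(x)=0,\qquad\nabla\Gamma_i(x)=0. \tag{23}$$
The distance bound follows from (21) if the first probing condition fails, and from $\delta_0<1/2$ if the second fails. The bump vanishes by its definition when $i<n$, and by the distance bound when $i=n$. Its gradient vanishes because $\Gamma_i\ge0$.

In round $t\le n$, after seeing the query $x_t$, the adversary chooses a letter $\omega_t$ that none of $x_1,\dots,x_t$ probes at level $t$. By (23), an earlier query $x_i$ can probe at level $t$ only if $\xi_i/2<2B\xi_t$. So at most
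$$\frac{4B^2}{\delta_0^2}\Big(1+\frac{2\log(4B)}{\log(1/\rho)}\Big)$$
letters are excluded. We fix $M\ge3$ larger than this number. It depends on neither $n$ nor $T$.

These choices ensure that $\Gamma_t,\dots,\Gamma_n$ vanish to first order at $x_t$. By (8), the answer in round $t$ depends only on $\omega_1,\dots,\omega_t$. It can therefore be given at that time, and it agrees with the final instance.

After round $n$, the word is fixed and no answer has depended on $v$. Each of the remaining $N-1$ answers is determined by the value and gradient of $f_v$ at $(x_t-\theta_n)/\zeta$. We apply the resisting oracle of Section C.1 to these points and to $(\widehat\theta-\theta_n)/\zeta$. By (20),
$$\frac{\|\widehat\theta-\theta^\star\|^2}{\|\theta^\star\|^2}\ge(1-\rho)\,\zeta^2\rho_1^{T-n+1}=\frac{(1-\rho)\rho^2\rho_1}{16A^2}\,\rho^n\rho_1^{T-n}.$$
The instance has $2M^{n-1}\le M^n$ populations and dimension $1+nM+2(T-n+1)\le MT+3$. ∎

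## D Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* The upper bound follows from Theorem 3 when $K\le e^T$, and from Proposition 4 otherwise.

For the lower bound, apply Theorem 5 with $\rho=(\rho_1+\rho_\infty)/2$ and $n=\min\{T,\lfloor\log K/\log M\rfloor\}$. Then
$$\mathcal E_T(K)\ge c\,(\rho/\rho_1)^n\rho_1^T,\qquad n\ge\frac{\min\{T,\log K\}}{\log M}-1 .$$
This proves the two-sided bound, and part (a) follows by taking $T$-th roots.

For part (b), fix any $\rho\in(\rho_1,\rho_\infty)$. Eventually $K_T\ge M^T$, so Theorem 5 with $n=T$ gives $\liminf\mathcal E_T(K_T)^{1/T}\ge\rho$. Let $\rho\uparrow\rho_\infty$. Proposition 4 supplies the matching upper limit. ∎

*Proof of Corollary 2.* Write $T_\varepsilon=\log(1/\varepsilon)/\log(1/\rho_1)$. Theorem 3 gives $N_\varepsilon(K)\le T_\varepsilon+C\log K+C$, and Proposition 4 gives $N_\varepsilon(K)\le C\log(1/\varepsilon)+C$. Together they give the upper bound.

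If $\mathcal E_T(K)\le\varepsilon$, then Theorem 1 gives
$$T\ge T_\varepsilon+c\min\{\log K,T\}-C .$$
In particular $T\ge T_\varepsilon-C$. Substituting this into the minimum gives the lower bound. ∎
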